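# Coarse Levels Need Not Generalize: On Dimension Thresholds for the Homological Consistency of Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaz, de Mello and Grossi proposed that a level of a clustering model generalizes when new samples leave its homology unchanged. We determine how far this criterion can be guaranteed for loops in a union of Euclidean balls, with no assumption on the distribution beyond bounded support. Consider the probability that sample $n+1$ creates a loop, integrated over the radius. Its worst-case order is $n^{-1/d}$ in dimensions $d=2,3,4$, polynomially small in dimension five, $(\log n)^{-2}$ in dimension six, and constant from dimension seven on. The average change of the first Betti number has a different threshold: it tends to zero uniformly if and only if $d\le5$. We also construct a single distribution in $\mathbb R^7$ for which, at every radius in an interval and for every large $n$, the model is connected and yet the next sample changes its first Betti number with probability at least $0.99$.

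**Keywords:** Data Clustering; Generalization; Čech complex; Lower bounds; Leave-one-out stability

## 1. Introduction

A learning model generalizes when unseen data do not contradict it. In supervised learning this can be guaranteed for all distributions at once, for instance by showing that one sample has little influence on the output [1]. Data Clustering (DC) has no labels, so one must first decide what new data should preserve. For single-linkage Hierarchical Clustering (HC) [2], the model at level $r$ is given by the union of the balls of radius $r$ around the samples, and its topology is a natural candidate.

Vaz, de Mello and Grossi [3] develop this idea. They call a level $p$-homology consistent when the inclusion of new samples induces isomorphisms on $H_p$, and they measure failure by the absolute change of the $p$-th Betti number. Their Coarse-Refinement (CR) dilemma associates instability with over-refined levels and loss of information with over-coarse ones. Their generalization bounds are conditional: they treat the Betti numbers as a martingale and require bounds on its changes.

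This paper asks how far such bounds can be made unconditional. We study $H_1$ under very mild requirements: only one sample is added, and the level is chosen at random. The answer depends on the ambient dimension in an unexpected way.

The **main contributions** are: i) a distribution in $\mathbb R^7$ for which a whole interval of coarse levels never stabilizes; ii) the proof that seven is the least dimension in which the creation of loops admits no vanishing bound; iii) the exact rates in dimensions two, three, four and six; and iv) the proof that the average change of the first Betti number admits a vanishing bound exactly up to dimension five.

Section 2 discusses earlier work; Section 3 formulates the problem and states the main theorem; Section 4 constructs the examples; Section 5 proves the upper bounds up to dimension four; Section 6 treats dimensions five and six; and Section 7 concludes.

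## 2. Related work

Homological guarantees usually assume a regular support, as in Niyogi, Smale and Weinberger [4], or allow the level to shift, as in the stability theorem for persistence diagrams [5]. Topaz [6] bounds changes of Betti numbers in terms of local density, and Kang et al. [7] show that the worst-case effect of one point on a Čech diagram does not vanish. Our point is random rather than adversarial. For planar sets, Guillaume [8] bounds the number of holes after integration over the radius and shows that no such pointwise bound holds.

The closest extremal result is due to Edelsbrunner and Pach [9]. Starting from Lenz's circles in orthogonal planes, they obtain $n$ balls with order $n^2$ loops in every dimension $d\ge3$, at a radius tailored to the configuration. Only $O(n)$ classes can persist over a fixed interval [10]. Schweinhart [11] studies sums of lifetimes and points to the need to count long-lived classes of well-spaced sets. Maximal Betti numbers do not distinguish among the dimensions $d\ge3$, so they cannot locate our thresholds.

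A second line of work concerns critical values of distance functions. They form a null set in dimension at most three, but can fill an interval in dimension four (Ferry [12], Fu [13]). Such examples go back to Whitney [14], and Droz [15] gives one for Vietoris–Rips complexes. They show that homology can be complicated at many levels, but not that a typical sample affects it.

Our examples combine the ideas of Lenz and of Whitney and Ferry. In dimension six we also use a quantitative Sard-type inequality, Lemma 8. A bound of this kind appears in the recent preprint [16], so we claim no novelty for that lemma and prove it only for completeness. To our knowledge, the thresholds below and the example in $\mathbb R^7$ are new.

## 3. Formulating the one-sample generalization problem

For a finite set $X\subset\mathbb R^d$, let $U_r(X)$ be the union of the closed balls of radius $r$ centered at its points. Homology has coefficients in a fixed field. The Čech complex $\check C_r(X)$ consists of the subsets of $X$ that fit in a ball of radius $r$. By the nerve theorem, it has the same homology as $U_r(X)$, compatibly with inclusions [17]. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

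Let $x_1,x_2,\dots$ be i.i.d. with law $\mu$, and let $X^n=\{x_1,\dots,x_n\}$. Write $\beta^n_r=\dim H_1(U_r(X^n))$ and let
$$\mathbf g^n_r:H_1(U_r(X^n))\to H_1(U_r(X^{n+1}))$$
be induced by inclusion. Sample $n+1$ *creates a loop* at level $r$ if $\mathbf g^n_r$ is not onto.

**Definition 1 (Loop risk and Betti risk).** With suprema over all distributions on $[0,1]^d$,
$$\Lambda_d(n)=\sup_\mu\int_0^\infty P(\mathbf g^n_r\text{ is not onto})\,dr,\qquad
\Gamma_d(n)=\sup_\mu\frac1n\sum_{k=1}^n\int_0^\infty\mathbb E\,|\beta^{k+1}_r-\beta^k_r|\,dr.$$

The first quantity measures violations of the consistency criterion of [3], and the second is their generalization measure for one added sample. There are no loops for $r\ge\sqrt d/2$, so integrating amounts to choosing the level at random.

**Remark 1.** At a prescribed level, no vanishing bound exists even in the plane. For the uniform law on $\{1/n,2/n,\dots,1\}\times\{0,1\}$ and $r=1/2$, every completed vertical pair after the first creates a loop.

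**Theorem 1 (Dimension thresholds).** *For $n\ge2$, the risks satisfy:*

| Dimension | Loop risk $\Lambda_d(n)$ | Betti risk $\Gamma_d(n)$ |
|---|---|---|
| $2,3,4$ | $\asymp n^{-1/d}$ | $\asymp n^{-1/d}$ |
| $5$ | $\gtrsim n^{-1/5}$ and $\lesssim n^{-1/400}$ | $\gtrsim n^{-1/5}$ and $\lesssim n^{-1/400}$ |
| $6$ | $\asymp(\log n)^{-2}$ | $\gtrsim1$ |
| $\ge7$ | $\asymp1$ | $\gtrsim1$ |

The lower bound $n^{-1/d}$ comes from over-refinement. Place $n$ equilateral triangles of side $s\asymp n^{-1/d}$ in the cube, more than $2s$ apart, and sample their vertices uniformly. For $s/2\le r<s/\sqrt3$, the first Betti number counts the completed triangles. For $\max(2,n/2)\le k\le n$, sample $k+1$ completes one with probability $\gtrsim1$.

Embedding in a higher dimension does not change Čech complexes, so both risks are nondecreasing in $d$. The remaining lower bounds therefore follow from the examples of the next section.

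## 4. Unstable coarse levels of the homology group $H_1$

Let $A$ and $B$ be disjoint sets lying in orthogonal linear subspaces. Call the pair *admissible* if each set fits in a ball of radius $1/2$ and
$$\big||y|^2-|y'|^2\big|\le\tfrac14|y-y'|^2\quad\text{whenever }y,y'\in A\text{ or }y,y'\in B.$$

Fix $r\ge1/2$ and a finite $X\subset A\cup B$. Points $a\in A\cap X$ and $b\in B\cap X$ span an edge exactly when their *slack* $4r^2-|a|^2-|b|^2$ is nonnegative. Call such an edge a *bridge*. Lying in a common triangle generates an equivalence relation on bridges, and $\kappa(X)$ denotes the number of classes.

**Lemma 2.** *Let $(A,B)$ be admissible.*

*(a) If a bridge $ab$ of slack $s$ lies in a triangle $aa'b$ with $a'\in A$, then $|a-a'|^2\le8s$. The same holds with the sides exchanged.*

*(b) If $X$ has a bridge, then $U_r(X)$ is connected and its first Betti number is $\kappa(X)-1$. If, moreover, $X\subset X'\subset A\cup B$ and some class of $X'$ contains no bridge of $X$, then $H_1(U_r(X))\to H_1(U_r(X'))$ is not onto.*

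*Proof.* (a) If $z$ is within $r$ of all three points, then
$$\begin{aligned}r^2&\ge\tfrac14|z-a|^2+\tfrac14|z-a'|^2+\tfrac12|z-b|^2\\
&\ge\tfrac1{16}|a-a'|^2+\tfrac18|a-b|^2+\tfrac18|a'-b|^2\ \ge\ \tfrac14|a-b|^2+\tfrac1{32}|a-a'|^2.\end{aligned}$$
The second step minimizes over $z$. The third uses $|a'-b|^2-|a-b|^2=|a'|^2-|a|^2$.

(b) The two sides span disjoint full simplices, with union $\Sigma$. Orient bridges from $A$ to $B$. Modulo $\Sigma$, the boundary of a triangle meeting both sides is the difference of its two bridges. Hence the classes form a basis of $H_1(\check C_r(X),\Sigma)$. The exact sequence of the pair identifies $H_1(\check C_r(X))$, naturally in $X$, with the combinations whose coefficients sum to zero. The claims follow. ∎

To build admissible pairs, for $u\in[0,1]^j$ with $j\in\{2,3\}$ and $0\le v\le1/100$ put
$$\Psi(u,v)=\sqrt{1+v}\,\Big(u/10,\ \sqrt{1-|u|^2/100}\Big)\in\mathbb R^{j+1}.$$
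These points lie within $1/2$ of $(0,\dots,0,1)$, and
$$|\Psi(u,v)-\Psi(u',v')|\ge|u-u'|/10.$$
A set of them can therefore serve as one side, provided its parameters satisfy
$$|v-v'|\le|u-u'|^2/400.\tag{1}$$

Let $A_0=\Psi([0,1]^2\times\{0\})\subset\mathbb R^3$, and let $\mu_0$ be the image of Lebesgue measure on it. A ball of radius $\sqrt s$ centered on $A_0$ has $\mu_0$-measure at most $400s$. All examples below fit in the unit cube after scaling by $1/2$.

**Theorem 3 (Inconsistency on an interval of coarse levels).** *For every $\epsilon\in(0,1)$ there are a compactly supported distribution on $\mathbb R^7$, an interval $I$ of positive length and an integer $n_0$ with the following property. For all $r\in I$ and $n\ge n_0$, with probability at least $1-\epsilon$, both $U_r(X^n)$ and $U_r(X^{n+1})$ are connected, sample $n+1$ creates a loop, and $\beta^{n+1}_r\ne\beta^n_r$.*

*Proof.* Put $\alpha=\epsilon/4$. Choose $L$ with $2(2\alpha L)^{-1/2}\le\epsilon/4$, and then $0<\eta\le10^{-5}$ with $3200\eta L\le\epsilon/4$.

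Identify the octal digits of $T\in[0,1)$ with vectors $e_j(T)\in\{0,1\}^3$, and set
$$u(T)=\sum_{j\ge1}(2/5)^je_j(T),\qquad b(T)=\Psi(u(T),\eta T)\in\mathbb R^4.$$
If $T$ and $T'$ first differ at digit $j$, then
$$|T-T'|\le8^{1-j},\qquad|u(T)-u(T')|\ge\tfrac13(2/5)^j.\tag{2}$$
Since $1/8<4/25$, condition (1) holds. Thus $A=A_0$ and $B=b([0,1))$ form an admissible pair in $\mathbb R^3\oplus\mathbb R^4$. Draw each sample from $\mu_0$ with probability $1-\alpha$, and otherwise take $b(T)$ with $T$ uniform.

Let $I$ consist of the levels with $4r^2=2+\eta T_0$, where $T_0\in[1/4,3/4]$. At such a level, $b(T)$ has slack $\eta(T_0-T)$ with every point of $A$. Take $n>4L$ and put $s=\eta L/n$. Among the first $n$ samples, call $b(T)$ *marginal* if $|T-T_0|\le L/n$, and *tight* if in addition $T\le T_0$. Tight samples have slack in $[0,s]$, and the other marginal samples lie on no bridge.

Consider two events.

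- The sample $x_{n+1}$ lies in $A$, at squared distance more than $8s$ from all earlier samples in $A$. This fails with probability at most $\alpha+3200ns\le\epsilon/2$.
- The set $X^n$ meets $A$, and each tight sample is at squared distance more than $8s$ from all the others among the first $n$ samples that lie in $B$.

For the second event, let $j$ be the largest integer with $(4/25)^j/900>8s$. Then $n8^{-j}\to0$. By (2), two samples in $B$ at squared distance at most $8s$ share their first $j$ digits. The failure probability is thus at most $\alpha^n+n^2(L/n)8^{-j}$, which tends to zero uniformly in $T_0$.

Suppose both events hold. By Lemma 2(a), a bridge at a tight sample is equivalent only to bridges at that same sample, and its bridge to $x_{n+1}$ lies in no triangle. Let $Y$ be the set of non-marginal points of $X^n$, and let $N'$ be the number of tight samples. Then
$$\kappa(X^{n+1})-\kappa(X^n)=\Delta+N',\qquad\text{where }\Delta=\kappa(Y\cup\{x_{n+1}\})-\kappa(Y).$$
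By Lemma 2(b), all conclusions hold unless $N'\in\{0,-\Delta\}$.

We bound the probability of this last event without conditioning on the previous two. Condition on the set of marginal indices, of size $N$, and on the values of all other samples. Then $\Delta$ is fixed and $N'$ is $\mathrm{Bin}(N,1/2)$, whose atoms have mass at most $(N+1)^{-1/2}$. As $N$ is $\mathrm{Bin}(n,2\alpha L/n)$, we have $\mathbb E(N+1)^{-1}\le(2\alpha L)^{-1}$. By Jensen's inequality, $P(N'\in\{0,-\Delta\})\le\epsilon/4$. For large $n$, the three failure probabilities sum to at most $\epsilon$. ∎

**Remark 2.** At the finer levels $1/2\le r\le0.7$, every dataset from this distribution has $H_1=0$. Thus 1-homology consistency is not inherited by coarser levels, in contrast with what [3] states for $H_0$.

Theorem 3 gives $\Lambda_7(n)\gtrsim1$. With one dimension less, the construction survives at a logarithmic cost.

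**Theorem 4.** *We have $\Lambda_6(n)\gtrsim(\log n)^{-2}$ and $\Gamma_6(n)\gtrsim1$.*

*Proof.* Choose $N=4^k\in[2n,8n)$. Identify the base-four digits of $i\in\{0,\dots,N-1\}$, most significant first, with vectors $e_j(i)\in\{0,1\}^2$. Put
$$u_i=\sum_{j=1}^kw_je_j(i),\qquad w_j=\frac{k+1-j}{k}\,2^{-j},\qquad s=\frac1{1600k^2N}.$$
Note that $w_j-\sum_{l>j}w_l\ge2^{-j}/k$. If $i$ and $i'$ first differ at digit $j$, then $|i-i'|/N\le4^{1-j}\le4k^2|u_i-u_{i'}|^2$. Hence $|i-i'|s\le|u_i-u_{i'}|^2/400$.

The points $a_i=\Psi(u_i,0)$ and $b_i=\Psi(u_i,is)$ therefore form an admissible pair $(A,B)$ in $\mathbb R^3\oplus\mathbb R^3$. Distinct points on one side are at squared distance at least $4s$. Sample these $2N$ points uniformly.

If $4r^2-2\in[is,(i+\frac12)s)$, no bridge at $b_i$ lies in a triangle. A loop is then created whenever $x_1\in A$, $b_i\in\{x_2,\dots,x_n\}$ and $x_{n+1}\in A\setminus X^n$. This event has probability $\gtrsim1$. As $i$ varies, these levels have total length $\asymp Ns\asymp(\log n)^{-2}$.

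For the Betti risk, take both sides to be copies of $A_0$, each carrying $\mu_0/2$. Let $k\ge2$ and $s=4r^2-2\in[0,10^{-6}/k]$. For $2\le i\le k$, let $G_i$ be the event that $x_1,x_{k+1}\in A$, that $x_i\in B$, and that neither $x_i$ nor $x_{k+1}$ is within $\sqrt{8s}$ of another of the first $k+1$ samples. Then $P(G_i)\ge1/8-6400ks\ge1/10$.

If some $G_i$ holds, adding $x_{k+1}$ merges no old classes, and each $G_i$ that holds supplies its own new class. Thus $\mathbb E|\beta_r^{k+1}-\beta_r^k|\ge(k-1)/10$ on an interval of length $\asymp1/k$. ∎

The next two sections show that these examples cannot be moved to lower dimensions.

## 5. Generalization bounds for loops

For a finite set $X$ and $x\in X$, let $c_x(r)$ be the dimension of the cokernel of $H_1(U_r(X\setminus\{x\}))\to H_1(U_r(X))$. Let $E_x=\{r:c_x(r)>0\}$, and write $|E_x|$ for its length. Samples are exchangeable, and a repeated sample changes nothing. The usual leave-one-out argument therefore gives
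$$\Lambda_d(n)\le\sup_X\frac{\sum_x|E_x|}{n+1},\qquad
\int_0^\infty\mathbb E\dim\operatorname{coker}\mathbf g^n_r\,dr\le\sup_X\frac{\sum_x\int c_x(r)\,dr}{n+1},\tag{3}$$
where $X\subset[0,1]^d$ has at most $n+1$ points.

For each $x$, order the other points by distance from $x$, breaking ties lexicographically. For a point $b$ other than the first, put $\ell=|x-b|/2$. Let $\ell+t$ be the least radius of a ball containing $x$, $b$ and some point earlier than $b$, so that $0\le t\le\ell$. If $t>0$, call $(x,b)$ an *arc*, with tail $x$, head $b$, *lifetime* $t$ and interval $[\ell,\ell+t)$. Let $V_x$ be the Voronoi cell of $x$.

**Lemma 5.** *(a) $c_x(r)$ is at most the number of arcs with tail $x$ whose interval contains $r$.*

*(b) For an arc $(x,b)$, the open ball with diameter $xb$ contains no point of $X$.*

*(c) For an arc $(x,b)$, the cell $V_x$ contains the ball of radius $\sqrt{\ell t}/2$ centered at $(3x+b)/4$.*

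*(d) The unit directions $\theta,\theta'$ of two arcs with the same tail satisfy $|\theta-\theta'|^2\ge\min(t/\ell,\,t'/\ell')$.*

*Proof.* (a) The cokernel embeds in $H_1(\check C_r(X),\check C_r(X\setminus\{x\}))$, which is the reduced $H_0$ of the link of $x$. A nonempty link contains the first point. In each of its other components, the earliest vertex $b$ is adjacent to $x$ but spans no triangle with $x$ and an earlier point. Hence $\ell\le r<\ell+t$.

For the other parts, put $x=0$. If $y$ is earlier than $b$, then $|y-b/2|\ge\ell+t$, since otherwise a smaller ball centered at $b/2$ would contain all three points. Thus
$$|y|^2-\langle y,b\rangle\ge2\ell t.\tag{4}$$
Every remaining $y\ne x$ has $|y|\ge|b|$. This proves (b).

For (c), let $z=b/4+\xi$ with $|\xi|\le\sqrt{\ell t}/2$. We need $\langle z,y\rangle\le|y|^2/2$. For earlier $y$, use (4) and $\langle\xi,y\rangle\le|\xi|^2+|y|^2/4$. For the remaining $y$, use $|z|\le|b|/2\le|y|/2$.

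For (d), suppose the head $b'$ is earlier than $b$. Taking $y=b'$ in (4) gives $\langle\theta,\theta'\rangle\le1-t/(2\ell)$. ∎

By (b), any two points $y,y'$ joined to $x$ by arcs, in either direction, satisfy
$$\big||y-x|^2-|y'-x|^2\big|\le|y-y'|^2.\tag{5}$$

Call an arc *normalized* if $1/12<\ell\le1/6$. Let $W_d(n)$ be the supremum of the total lifetime of normalized arcs over sets of at most $n$ points in $[0,1]^d$.

Given $h>0$, attach a *cone* to each normalized arc with $t\ge h^2$. Its apex is $x$, and its base is the $(d-1)$-disc of radius $h/100$ centered at $(3x+b)/4$ and orthogonal to the arc. By Lemma 5(c), the cone lies in $V_x$. Together with Lemma 5(d), this shows that all these cones have disjoint interiors. Each has volume $\gtrsim h^{d-1}$, so
$$\#\{\text{normalized arcs with }t\ge h^2\}\lesssim h^{1-d}.\tag{6}$$

**Lemma 6.** *Suppose $W_d(n)\lesssim n^{1-\gamma}$, where $0<\gamma<1$ and $\gamma\ne1/d$. Then $\Lambda_d(n)$ and $\Gamma_d(n)$ are $O(n^{-\min(\gamma,1/d)})$.*

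*Proof.* Let $|X|\le n$, and consider the arcs with $\rho/2<\ell\le\rho$, where $\rho\le\sqrt d$ is a power of two. Cover the unit cube by $O(\rho^{-d})$ grid cubes $Q$ of side $2\rho$. Let $n_Q$ count the points in the concentric cube $3Q$, so that $\sum n_Q\lesssim n$.

An arc of this size with tail in $Q$ is also an arc of $X\cap3Q$, with the same lifetime. It becomes normalized when $3Q$ is rescaled to the unit cube. By Hölder's inequality, these lifetimes sum to at most a constant times
$$\rho\sum_Qn_Q^{1-\gamma}\lesssim n\rho\min\{1,(n\rho^d)^{-\gamma}\}.$$
Summing over $\rho$ gives $O(n^{1-\min(\gamma,1/d)})$. By Lemma 5(a), both quantities in (3) are $O(n^{-\min(\gamma,1/d)})$.

Finally, $\beta^1_r=0$ and $\beta_r^{n+1}\ge0$, so the kernels have total dimension at most that of the cokernels. Therefore
$$\sum_{k\le n}|\beta_r^{k+1}-\beta_r^k|\le\sum_{k\le n}\big(\dim\ker\mathbf g^k_r+\dim\operatorname{coker}\mathbf g^k_r\big)\le2\sum_{k\le n}\dim\operatorname{coker}\mathbf g^k_r,\tag{7}$$
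which bounds $\Gamma_d(n)$. ∎

**Corollary 1.** *For $d=2,3,4$, both risks are $O(n^{-1/d})$.*

*Proof.* By (6), $W_d(n)\lesssim\int_0^1\min\{n^2,t^{-(d-1)/2}\}\,dt$. This is $O(1)$, $O(\log2n)$ and $O(n^{2/3})$ for $d=2,3,4$. Apply Lemma 6 with $\gamma=2/3$, $2/3$ and $1/3$, respectively. ∎

For $d=5$ the same integral is of order $n$, so packing alone gives no decay. The next section supplies the missing information.

## 6. An affine perspective of dimensions five and six

The idea is that few disjoint convex cells can lie along a common flat of codimension two. As a result, the neighbors of a typical point must concentrate near a flat of codimension three.

Let $d\in\{5,6\}$. We may assume that $n$ is large. Without optimizing exponents, set
$$K=n^{1/400},\quad h=\frac1{K\sqrt n},\quad s=K^{-5},\quad\tau=s^2,\quad\sigma=K^{-40},\quad M=\frac n{K^{46}}.$$
Call a tuple $(y_0,\dots,y_{d-2})$ *wide* if each $y_i$ with $i\ge1$ is at distance more than $\tau$ from the affine hull of its predecessors.

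**Lemma 7 (Concentration near a flat).** *Let $X\subset[0,1]^d$ have at most $n$ points. For each $x$ in a subset of $X$, suppose given a set $N_x\subset X$ and a compact convex set $C_x$ within distance $d$ of $x$. Assume that $C_x$ contains $x$, all points $(3x+y)/4$ with $y\in N_x$, and a ball of radius $h/20$. Assume also that almost every point of $\mathbb R^d$ lies in $O(K^2)$ of the sets $C_x$.*

*Then, apart from $O(n/K^2)$ exceptional points $x$, we have $\operatorname{vol}C_x\le K^4/n$, and some $(d-3)$-flat is within $\tau$ of all but at most $M$ points of $N_x$.*

*Proof.* The volumes sum to $O(K^2)$, so only $O(n/K^2)$ of them exceed $K^4/n$. Discard those points $x$.

Fix a wide tuple. Its simplex has $(d-2)$-volume $\gtrsim\sigma$. Let $F$ be its affine hull, and let $\Pi$ be the orthogonal projection along $F$ onto a plane, with the origin chosen so that $\Pi(F)=\{0\}$.

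Suppose the tuple lies in $N_x$. Then $C_x$ contains a copy of the simplex, scaled by $1/4$, in the fiber over $\frac34\Pi(x)$. Taking midpoints with any $z\in C_x$ gives a copy scaled by $1/8$ in the fiber over $\frac12\Pi(z)+\frac38\Pi(x)$. By Fubini's theorem,
$$\operatorname{vol}C_x\gtrsim\sigma\operatorname{area}\Pi(C_x).\tag{8}$$
The convex set $\Pi(C_x)$ contains a disc of radius $h/20$, so its area is $\gtrsim h\operatorname{diam}\Pi(C_x)$. Consequently,
$$\operatorname{vol}C_x\gtrsim\sigma h^2,\qquad\operatorname{diam}\Pi(C_x)\lesssim w:=\frac{K^4}{n\sigma h}.$$

Since $\Pi(C_x)$ contains both $\Pi(x)$ and $\frac34\Pi(x)$, it lies within $O(w)$ of the origin. All such sets $C_x$ thus lie in one region of volume $O(w^2)$ around $F$. The number of sets $N_x$ containing the given tuple is therefore
$$\lesssim\frac{K^2w^2}{\sigma h^2}=K^{134}.$$

If $x$ admits no flat as claimed, choosing entries one at a time produces at least $M^{d-1}$ wide tuples in $N_x$. There are at most $n^{d-1}$ tuples in all. Hence the number of such $x$ is $\lesssim K^{134}(n/M)^{d-1}\le K^{364}\le n/K^2$. ∎

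Near a flat, inequality (5) is very restrictive. To exploit it we use the following lemma (compare [16]), proved in Appendix A.

**Lemma 8.** *If $y_1,\dots,y_N\in\mathbb R^2$ satisfy $|y_i-y_j|^2\ge|i-j|$, their diameter is $\gtrsim\sqrt N\log N$.*

**Lemma 9.** *Let $x\in[0,1]^d$. Let $Y\subset[0,1]^d$ be a finite set whose pairs satisfy (5) and which lies within $\tau$ of a flat $F$.*

*(a) If $\dim F=2$, then $Y$ meets $O(1/s)$ cubes of a grid of side $s$.*

*(b) If $\dim F=3$, then the $s$-neighborhood of $\{|y-x|:y\in Y\}$ has length $O((\log n)^{-2})$.*

*Proof.* Move the origin to the projection of $x$ on $F$, and write the projection of $y$ as $\varrho\theta$, with $\varrho\ge0$ and $|\theta|=1$. Then $|y-x|$ differs from $\sqrt{\varrho^2+|x|^2}$ by at most $\tau$. For $s\le\varrho'\le\varrho$, inequality (5) gives
$$\varrho^2-\varrho'^2\le|\varrho\theta-\varrho'\theta'|^2+O(\tau).$$
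Expanding and dividing by $2\varrho'$ yields $\varrho\langle\theta,\theta'\rangle\le\varrho'+O(s)$. Hence, for a constant $C\ge1$,
$$\varrho-\varrho'\le C\big(|\theta-\theta'|^2+s\big).\tag{9}$$

(a) Divide $F$ into $O(1/s)$ sectors of angle at most $s$. By (9), the points with $\varrho\ge s$ that project into one sector form a set of diameter $O(s)$. So do the points with $\varrho<s$.

(b) Choose a maximal family of points whose distances from $x$ are $(2C+2)s$-separated, and list them in increasing order as $y_0,\dots,y_N$. The length in question is $O((N+1)s)$.

The function $\varrho\mapsto\sqrt{\varrho^2+|x|^2}$ is increasing and 1-Lipschitz, so $\varrho_i-\varrho_j\ge2Cs(i-j)$ for $i>j$. By (9), $|\theta_i-\theta_j|^2\ge s|i-j|$ for $i,j\ge1$.

Cover the unit sphere of $F$ by six patches, each bi-Lipschitz to a planar set. One patch contains at least $N/6$ of the directions, and renumbering them in order preserves the last inequality. Either $N\le s^{-1/2}$, or Lemma 8 gives $Ns\lesssim(\log N)^{-2}\lesssim(\log n)^{-2}$. The claim holds in both cases. ∎

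**Theorem 10 (Dimension five).** *We have $W_5(n)\lesssim n^{1-1/400}$. Hence $\Lambda_5(n)$ and $\Gamma_5(n)$ are $O(n^{-1/400})$.*

*Proof.* Let $G$ be the set of normalized arcs with $t\ge h^2$. It suffices to prove $|G|\lesssim n^2/K^2$. Indeed, by (6) the total lifetime is then at most
$$n^2h^2+|G|\frac Kn+O\Big(\int_{K/n}^\infty t^{-2}dt\Big)\lesssim\frac nK,$$
and Lemma 6 applies. We discard $O(n^2/K^2)$ arcs of $G$ three times, and then count the rest.

First, take a grid of side $h/10$. By Lemma 5(d), heads with a common tail are at least $0.4h$ apart, so they lie in different cubes. Discard the arcs whose head is in a cube containing more than $K^2$ points. There are at most $n/K^2$ such cubes, so at most $n^2/K^2$ arcs are lost. The remaining heads split into $O(K^2)$ classes, each of them $h/10$-separated.

Second, apply Lemma 7 twice, truncating each cell to distance $d$ from its point.

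- For a tail $x$, let $N_x$ be its set of heads and use the cell $V_x$. The hypotheses hold by Lemma 5(c).
- For a head $b$, let $N_b$ be its set of tails and use the Voronoi cell of $b$ within its class. This cell contains the ball of radius $h/20$ around $b$. It also contains $V_b$, which contains each $(3b+x)/4$ by Lemma 5(b). These cells overlap $O(K^2)$ times.

Discard the arcs with an exceptional endpoint, and those with one endpoint among the at most $M$ outliers of the other. By (5) and Lemma 9(a), the remaining heads of any tail meet $O(1/s)$ cubes of a grid of side $s$. The same holds for the remaining tails of any head.

Third, call a cube of this grid *light* if it contains fewer than $sn/K^2$ points. Each point has $O(n/K^2)$ remaining heads and tails in light cubes. Discard all arcs with an endpoint in a light cube.

At most $K^2/s$ cubes are not light. Since $h\le s$, the cones of the surviving arcs lie within $O(s)$ of at most $K^4/s^2$ segments, a region of volume $O(K^4s^2)$. The cones have disjoint interiors and volume $\gtrsim h^4$. Their number is therefore $\lesssim K^4s^2/h^4=n^2/K^2$. ∎

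**Theorem 11 (Dimension six).** *We have $\Lambda_6(n)\lesssim(\log n)^{-2}$.*

*Proof.* Let $X\subset[0,1]^6$ have at most $n$ points. By (3), it suffices to show $\sum_x|E_x|\lesssim n(\log n)^{-2}$.

By Lemma 5(a), $E_x$ is covered by the intervals of the arcs with tail $x$. Those with $\ell<1/K$ lie in $[0,2/K]$, and those with $t<1/(Kn)$ have total length at most $1/K$. Let $N_x$ be the set of heads of the other arcs, all of which satisfy $\ell t\ge h^2$.

Apply Lemma 7 to the points with $N_x\neq\emptyset$, taking for $C_x$ the cell $V_x$ truncated to distance $d$ from $x$. The exceptional points contribute $O(n/K^2)$, because $|E_x|\lesssim1$.

Fix a non-exceptional $x$. By Lemma 5(c), each of its remaining arcs satisfies $(\ell t)^3\lesssim\operatorname{vol}C_x\le K^4/n$, so $t\le s/2$ for large $n$. By Lemma 9(b), the intervals of those arcs whose heads are within $\tau$ of any one 3-flat cover a length $O((\log n)^{-2})$.

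If $N_x$ contains no wide tuple, then all of $N_x$ is within $\tau$ of a 3-flat, and we are done with $x$. Otherwise, (8) and Lemma 5(c) give $\sigma\ell t\lesssim K^4/n$, so $t\lesssim K^{45}/n$ for every arc with head in $N_x$. The at most $M$ outliers of Lemma 7 then add a length $O(1/K)$. In both cases $|E_x|\lesssim(\log n)^{-2}$. ∎

This completes the proof of Theorem 1.

## 7. Conclusion

Up to dimension five, 1-homology generalizes to one new sample for every bounded distribution, with no martingale hypothesis. By (7), the expected fraction of the first $n$ inclusions that fail to induce an isomorphism at a random level is polynomially small. Up to dimension four, the worst case is attained by over-refined levels, as the CR dilemma suggests.

In higher dimensions the obstruction moves to coarse levels. The Betti risk stops vanishing in dimension six, where the loop risk decays only as $(\log n)^{-2}$. In dimension seven, one fixed distribution makes nearly every new sample create a loop, at each level in an interval. Any unconditional extension of the bounds of [3] must respect these limits.

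Several questions remain open. We have not determined the exponent in dimension five. Theorem 11 bounds the creation of loops in dimension six, but not their destruction. Our upper bounds also do not cover higher homology degrees or Vietoris–Rips complexes.

## Appendix A. Proofs

*Proof of Lemma 8.* We may assume $N\ge4$ and rescale so that $|y_i-y_j|^2\ge8|i-j|$. For real $v$, define
$$\psi_v(z)=\min_i\big(|z-y_i|^2+|i-v|\big),\qquad m(v,u)=\operatorname{area}\{\psi_v<u\}.$$
Given $z$, let $y_k$ be a nearest point and put $\delta=|z-y_k|$. If $i$ attains the minimum in $\psi_v(z)$, then
$$|i-k|\le|y_i-y_k|^2/8\le|z-y_i|^2/2.$$
Comparing the terms for $i$ and $k$ gives $|z-y_i|^2\le2\delta^2$. Hence, almost everywhere,
$$|\nabla\psi_v|\le3\delta,\qquad\psi_v\ge\delta^2/2+|k-v|.$$
It follows that $\int_{\mathbb R}\psi_v^{-3/2}|\nabla\psi_v|\,dv\le12\sqrt2<17$ for almost every $z$.

The isoperimetric inequality and the coarea formula give
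$$\int_0^uq^{-3/2}\sqrt{m(v,q)}\,dq\le\int_{\{\psi_v<u\}}\psi_v^{-3/2}|\nabla\psi_v|\,dz.$$
If $|v-v_0|\le u$, then $\{\psi_v<u\}\subset\{\psi_{v_0}<2u\}$. Integrating over these $v$, we obtain
$$17\,m(v_0,2u)\ge\int_{v_0-u}^{v_0+u}\int_0^uq^{-3/2}\sqrt{m(v,q)}\,dq\,dv.\tag{10}$$

Put $c=1/136$. We claim that $m(v,u)\ge c^2u\log^2u$ whenever $u\ge1$ and $[v-u,v+u]\subset[0,N]$. For $u\le4$ this holds because some index is within $1/2$ of $v$, so $m(v,u)\ge\pi(u-1/2)\ge u$.

Suppose the claim holds up to $u\ge2$, and that $[v_0-2u,v_0+2u]\subset[0,N]$. Then (10) yields
$$m(v_0,2u)\ge\frac{2u}{17}\int_1^u\frac{c\log q}{q}\,dq=2u\,\frac c{34}\log^2u\ge c^2\,2u\log^2(2u).$$
The claim follows by induction over dyadic ranges of $u$.

Finally, take $u=v=N/2$. The diameter $D$ of the rescaled points is at least $\sqrt N$, so $\{\psi_v<u\}$ lies in a disc of radius $2D$. Hence $D^2\gtrsim N\log^2N$. ∎
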